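# Greedy Heat Sources: The Exact Ratio sin²1 for Guided Diffusion with Unit Source Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract**—The learning to diffuse (LTD) model of Liu et al. chooses the boundary condition of a graph diffusion by adding heat sources greedily. Its analysis rests on the generic submodular bound $1-1/e$, and its adaptive stopping rule has no guarantee. We ask what this algorithm actually guarantees, and whether a misleading guidance map can weaken it. We consider the total temperature objective on undirected graphs, with every source held at temperature 1 and an arbitrary guidance map with values in $[0,1]$. In this setting the worst-case ratio is exactly $\sin^2 1\approx0.708$, with or without guidance. The same constant governs the stopping rule when the penalty is constant. Without guidance, $tk$ greedy sources collect at least a fraction $\sin^2\sqrt t$ of the best value of $k$ sources for $t\le\pi^2/4$, and this curve is asymptotically sharp. In that case $\lceil\pi^2k/4\rceil$ greedy sources are never worse than the best $k$.

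**Index Terms**—Visual diffusion, heat source selection, greedy algorithm, submodularity, opinion maximization

## 1 Introduction

Diffusion on a similarity graph is a standard way to spread information from a few image elements to the rest. The outcome depends on which elements act as heat sources. Kim et al. [2] proposed choosing them to maximize the total stable temperature. The LTD model of Liu et al. [1] adds a guidance map, which pulls the temperature toward a prior, and a penalty, which lets the algorithm decide when to stop. Both works add sources greedily and appeal to submodularity, which gives the ratio $1-1/e$ [3].

That argument leaves three matters unsettled. First, it ignores the symmetry of heat conduction. The standard bad examples for greedy use decoys that overlap many mutually independent optimal elements. In a symmetric network, a decoy that heats several nodes also conducts heat between them, so they are no longer independent. Second, the guidance map can lead the algorithm to poor nodes, and it could cancel whatever symmetry provides. Third, the penalized objective is not monotone, and [1] supports its stopping rule only by experiments.

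We therefore ask: *what is the true worst case of the LTD algorithm, and does the guidance map change it?* We answer this for the generative loss, with unit source temperatures and guidance in $[0,1]$. Our contributions are as follows.

1) The ratio is exactly $\sin^21$. The lower bound holds for every guidance map and fidelity weight, and the matching examples use no guidance.
2) With a constant penalty, the unmodified stopping rule achieves at least $\sin^21$ times the temperature of any feasible set, minus that set's penalty. A weaker bound holds for variable penalties.
3) Without guidance, we determine the whole trade-off between the number of sources and the temperature. It reaches 1 at the budget factor $\pi^2/4$. With guidance, no finite factor suffices.

## 2 A Brief Review of Greedy Source Selection

For a nonnegative monotone submodular function, $tk$ greedy steps achieve a fraction $1-e^{-t}$ of the best value of $k$ elements, and this is tight [3]. The bound has been applied to temperature maximization [2], opinion maximization [4], active learning on Gaussian fields [5] and absorbing random walks [6]. It remains the guarantee in recent work on related placement problems [7]. Curvature gives refinements that depend on the instance [8]. We know of no published constant above $1-1/e$ for the problem studied here.

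The closest precedents concern cascade models. Khanna and Lucier [9] showed that, for independent cascades on undirected graphs, greedy beats $1-1/e$ by some positive constant. Schoenebeck, Tao and Yu [10] showed that there is no such constant for the linear threshold model.

For a monotone submodular function minus a modular cost, one can obtain $1-1/e$ times the value of any feasible set, minus its cost [11], [12]. Those algorithms modify the selection rule, whereas we analyze the rule of [1].

Our proof borrows three tools. The rank-one update of the Green matrix is standard in forward regression and active learning [13], [5]. Sweeping a charge onto a set is classical potential theory. Measuring each greedy step against a price follows bi-factor analyses of facility location [14]. The new ingredients are a trigonometric potential, the treatment of the guidance map, and the extremal networks.

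## 3 Preliminaries

### 3.1 Notations and Definitions

Let $\mathcal V$ be a finite node set with symmetric conductances $K(p,q)\ge0$. Let $z\ge0$ be the dissipation and $\lambda\ge0$ the fidelity weight, with $z+\lambda>0$. Let $u:\mathcal V\to[0,1]$ be the guidance map. With unit source temperatures, the stable temperature $f=f(\cdot\,;S)$ of [1, Eq. (10)] equals 1 on $S$ and satisfies

$$\Big(z+\lambda+\sum_qK(p,q)\Big)f(p)=\sum_qK(p,q)f(q)+\lambda u(p),\qquad p\notin S.\tag{1}$$

We use a slightly more general form. Each node has a *mass* $m(p)>0$ and an *ambient temperature* $a(p)\in[0,1]$. Let $A$ be a weighted graph Laplacian plus $\operatorname{diag}(m)$, and define

$$f=1\text{ on }S,\qquad (Af)(p)=m(p)a(p)\text{ for }p\notin S,\qquad L(S)=\sum_pm(p)f(p;S).\tag{2}$$

Dividing (1) by $z+\lambda$ gives (2) with $m\equiv1$ and $a=\lambda u/(z+\lambda)$. Then $L$ is the generative loss of [1]. We call the system *unguided* if $a\equiv0$.

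### 3.2 Problem Statement

Sources come from a candidate set $\mathcal F\subseteq\mathcal V$. For a penalty $w:\mathcal F\to[0,\infty)$, put $W(S)=\sum_{p\in S}w(p)$ and $\hat L=L-W$. Write $\mathrm{OPT}_k$ for the maximum of $L$ over sets of at most $k$ candidates. We study the procedure of [1], with the discriminative regularizer switched off.

**Algorithm 1** (greedy selection with budget $n\ge1$)

1. Set $S=\emptyset$.
2. If $|S|=n$ or $S=\mathcal F$, return $S$.
3. Choose $p\in\mathcal F\setminus S$ maximizing $\hat L(S\cup\{p\})$, breaking ties arbitrarily.
4. If $\hat L(S\cup\{p\})\le\hat L(S)$, return $S$. Otherwise add $p$ to $S$ and go to step 2.

The case $w\equiv0$ is the ordinary greedy algorithm.

## 4 The Exact Guarantee

### 4.1 An Inequality for Budgets and Penalties

**Theorem 1.** *Consider system (2). Let $S$ be the output of Algorithm 1, and let $w_S=\max_{p\in S}w(p)$, with $w_\emptyset=0$. Let $O\subseteq\mathcal F$ and $\varphi>0$ satisfy $\varphi^2|O|\le n$. Suppose that either*

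1) *$\varphi\le1$, or*
2) *$\varphi\le\pi/2$ and the system is unguided.*

*Then*

$$\hat L(S)\ \ge\ \sin^2\!\varphi\;L(O)-\varphi^2\sum_{o\in O}\max\{w(o),w_S\}.\tag{3}$$

The proof is in Appendices A and B. It expresses the gain of $O$ through the energy of a nonnegative charge on $O$. Each greedy step removes a perfect square from this energy. We divide that square among the nodes of $O$ and follow each node with a potential in two variables.

### 4.2 Sharpness

**Theorem 2.** *Let $0<t\le\pi^2/4$ and $\varepsilon>0$. For all large $k$ and $n=\lceil tk\rceil$, there is an unguided instance of (1) with a set $O$ of $k$ candidates such that:*

1) *Algorithm 1 with $w\equiv0$ meets no ties and returns a set $S$ of size $n$ with $L(S)\le(\sin^2\sqrt t+\varepsilon)L(O)$.*
2) *For a suitable constant penalty $w>0$ and an unlimited budget, it returns the same set.*

The proof is in Appendix C. Taking $\varphi=1$ or $\varphi=\min\{\sqrt{n/k},\pi/2\}$ in Theorem 1, and using Theorem 2 for sharpness, gives the following.

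**Corollary 3.** *For unit source temperatures and guidance in $[0,1]$:*

1) *If $w\equiv0$, then $L(S)\ge\sin^21\cdot\mathrm{OPT}_n$. No larger constant holds for all $n$.*
2) *If $w$ is constant, then $\hat L(S)\ge\sin^21\cdot L(O)-W(O)$ for every set $O$ of at most $n$ candidates. The coefficient $\sin^21$ cannot be increased.*
3) *If $w\equiv0$ and the system is unguided, then $L(S)\ge\sin^2\!\sqrt{n/k}\cdot\mathrm{OPT}_k$ for $n\le\pi^2k/4$, and $L(S)\ge\mathrm{OPT}_k$ for $n\ge\pi^2k/4$. The factor $\pi^2/4$ cannot be decreased.*

TABLE 1. Guaranteed fraction of $\mathrm{OPT}_k$ after $tk$ steps, without guidance.

| $t$ | 0.5 | 1 | 1.5 | 2 | $\pi^2/4$ |
|---|---|---|---|---|---|
| $1-e^{-t}$ | 0.393 | 0.632 | 0.777 | 0.865 | 0.915 |
| $\sin^2\sqrt t$ | 0.422 | 0.708 | 0.885 | 0.976 | 1 |

## 5 Consequences for Related Models

### 5.1 Opinion Maximization

With $z=0$ and $\lambda=1$, system (1) is the Friedkin–Johnsen equilibrium with internal opinions $u$, where the nodes of $S$ are made to express opinion 1. Maximizing $L$ is the CAMPAIGN problem of Gionis, Terzi and Tsaparas [4]. On undirected graphs, Corollary 3 raises the guarantee for their greedy algorithm from $1-1/e$ to $\sin^21$, for all internal opinions in $[0,1]$.

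### 5.2 Active Learning on Gaussian Fields

Let $M$ be a graph Laplacian plus a positive diagonal. The Σ-optimality criterion [5] chooses $S$ to reduce the variance $\mathbf1^\top(M_{\mathcal V\setminus S})^{-1}\mathbf1$.

Put $m=M^{-1}\mathbf1>0$ and $A=\operatorname{diag}(m)M\operatorname{diag}(m)$. Then $A\mathbf1=m$, so $A$ has the form required in (2). By (6) below, the variance reduction equals $L(S)$ with $a\equiv0$. Hence $\lceil\pi^2k/4\rceil$ greedy queries leave no more variance than the best $k$ queries.

## 6 Examples (Verification of the Hypotheses)

Both examples use general masses. Lemma 5 in Appendix C converts them to unit masses.

### 6.1 Guidance and Large Budgets

Fix any $n$. Take nodes $O=\{o_1,o_2\}$ with mass $M$ and $a=1$. Take nodes $g_1,\dots,g_{n+1}$ with $m(g_j)=2^{-j}$ and $a=0$. Join every $g_j$ to both nodes of $O$ by conductance $\sqrt M$.

In the notation of (6), the deficit $\sum_pm(p)-L(S)$ equals $\sum_j2^{-j}(G_Sm)(g_j)$. The function $G_Sm$ takes values in $[0,1]$ and vanishes on $S$. As $M\to\infty$, it tends to 1 at an unselected $o_i$, and to its average over $O$ at an unselected $g_j$. The deficit therefore tends to

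$$\big(1-\tfrac12|S\cap O|\big)\sum_{g_j\notin S}2^{-j}.$$

For large $M$, greedy selects $g_1,\dots,g_n$ and is strictly worse than the two nodes of $O$. All comparisons are strict, so they persist when $a(o_i)$ is slightly below 1, which allows $z>0$. Thus the last assertion of Corollary 3 fails under guidance for every budget factor.

### 6.2 Unequal Source Temperatures

Let $a\equiv0$. Join a hub of mass $M$ to $n$ leaves of unit mass, each by conductance $n$. A selected leaf has temperature 1, and the hub, if selected, has temperature $2(n+1)/M$.

As $M\to\infty$, a set of $j$ leaves has value $j(n+1)$. With the hub added, its value is $2(n+1)+j$. Greedy takes the hub first and obtains $3n+1$, against $n(n+1)$ for the leaves. Its ratio is below $3/n$ for large $M$.

So no constant guarantee holds for arbitrary source temperatures. In particular, [1, Theorem 1] also needs a hypothesis on them.

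## 7 Conclusions and Future Work

For the generative loss with unit source temperatures, the worst-case ratio of the LTD algorithm is $\sin^21$, and guidance in $[0,1]$ does not lower it.

Several questions are left open. The vision systems of [1] use node-dependent source temperatures, so our theorems do not apply to them as they stand. By Section 6.2, a guarantee for them must use more information about those temperatures. We have not determined the guided trade-off for $t>1$. Finally, our sharpness statements concern Algorithm 1 on general graphs, and other algorithms or special graph classes may do better.

## Appendix A: A Potential Function

Fix $\varphi\in(0,\pi/2]$. For $\tau,x,Y\ge0$ and real $Z$, define

$$\psi_\tau(x)=2\int_0^x\max\{\tau,\xi\}\,d\xi,\qquad P(Y)=2\int_0^Y\min\{\varphi,\xi\}\,d\xi,$$

$$J(Z,Y)=P(Y)+2\max_{0\le B\le\varphi}(Z\sin B-YB).$$

We have $2\tau x\le\psi_\tau(x)\le x^2+\tau^2$. The function $\psi_\tau$ is convex and vanishes at 0, so it is superadditive. Hence, for $x_i\ge0$,

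$$\sum_i\psi_\tau(x_i)\le\Big(\sum_ix_i\Big)^2+\tau^2.\tag{4}$$

**Lemma 4.** *The following assertions hold.*

1) *$J(Z,Y)\ge2Z\sin\varphi-\varphi^2$.*
2) *If $Z\le Y$, then $J(Z,Y)\le Y^2$.*
3) *If $Z\ge Y$ and $\varphi\le1$, then $J(Z,Y)\le2Z$.*
4) *Let $\omega=\sqrt{1+\tau^2}$. If $Z\le\omega Y$, $0\le x\le Y$ and $Z'\ge Z-\omega x$, then*
$$J(Z,Y)\le J\big(Z',\sqrt{Y^2-x^2}\big)+\psi_\tau(x).$$

*Proof.* Note that $2\varphi Y-\varphi^2\le P(Y)\le\min\{Y^2,2\varphi Y\}$. Taking $B=\varphi$ gives 1). If $Z\le Y$, the maximum in $J$ is zero, which gives 2). For 3), use
$$Z\sin B+Y(\varphi-B)\le Z(\sin B+\varphi-B)\le Z.$$

For 4), $J$ is nondecreasing in $Z$, so we may assume $Z'=Z-\omega x$. The function $J$ is continuous. When its second argument is positive, the maximizing $B$ is unique, so $J$ is continuously differentiable there.

For $0\le\xi<x$, put $y=\sqrt{Y^2-\xi^2}>0$, and let $B$ be the maximizer at $(Z-\omega\xi,y)$. Then

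$$-\frac12\frac{d}{d\xi}J(Z-\omega\xi,y)=\omega\sin B+\frac\xi y\big(\min\{\varphi,y\}-B\big).\tag{5}$$

It suffices to bound (5) by $\max\{\tau,\xi\}$ and integrate. If $B=0$, then (5) is at most $\xi$.

Suppose $B>0$. Optimality of $B$ gives $(Z-\omega\xi)\cos B\ge y$, and in particular $B<\pi/2$. Write $\xi=y\sinh\eta$, so that $Y=y\cosh\eta$. Then
$$Z-\omega\xi\le\omega(Y-\xi)=\omega ye^{-\eta},$$
and hence $\omega\ge e^\eta\sec B$. The function $\sqrt{\omega^2-1}-\omega\sin B$ increases with $\omega$. Therefore

$$\begin{aligned}\tau-\omega\sin B&\ge e^\eta\Big(\sqrt{\sec^2B-e^{-2\eta}}-\tan B\Big)=\frac{2\sinh\eta}{\sqrt{\sec^2B-e^{-2\eta}}+\tan B}\\&\ge\frac{2\sinh\eta}{\sec B+\tan B}=2\sinh\eta\,\tan\Big(\frac\pi4-\frac B2\Big)\ge\frac\xi y\Big(\frac\pi2-B\Big).\end{aligned}$$

Since $\varphi\le\pi/2$, this shows that (5) is at most $\tau$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: Green matrices.** For $U\subseteq\mathcal V$, let $G_U$ be the inverse of the principal submatrix of $A$ on $\mathcal V\setminus U$, padded with zeros. Write $G=G_\emptyset$. Each such submatrix is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. So $G_U$ is positive semidefinite and entrywise nonnegative.

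Put $b=m(1-a)$ and $d=ma$, entrywise. These vectors are nonnegative and sum to $m$. Since $A\mathbf1=m$, we have $Gm=\mathbf1$ and $\mathbf1-f(\cdot\,;U)=G_Ub$. Thus

$$L(U)=\sum_pm(p)-m^\top G_Ub,\qquad L(\emptyset)=\mathbf1^\top d=b^\top Gd+d^\top Gd.\tag{6}$$

For $p\notin U$, the Schur complement formula gives $G_{U\cup\{p\}}=G_U-vv^\top$, where $v=G_U(\cdot,p)/\sqrt{G_U(p,p)}\ge0$. Consequently

$$L(U\cup\{p\})-L(U)=(b^\top v)(m^\top v)=\frac{(G_Ub)(p)\,(G_Um)(p)}{G_U(p,p)}.\tag{7}$$

**Step 2: The price of a step.** Let $g_1,g_2,\dots$ be the selected nodes, let $S_s=\{g_1,\dots,g_s\}$, and let $\delta_s=\hat L(S_s)-\hat L(S_{s-1})>0$.

If $|S|<n$, put $\delta=0$ and $T=|S|$. If $|S|=n$, put $\delta=\min_s\delta_s$ and choose $T$ with $\delta_{T+1}=\delta$. In both cases, no candidate increases $\hat L(S_T)$ by more than $\delta$, and

$$\hat L(S)\ge L(\emptyset)+\sum_{s\le T}(\delta_s-\delta)+n\delta.$$

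Put $\rho=\sin^2\varphi$ and $\Lambda_o=\max\{w(o),w_S\}+\delta$. Since $\varphi^2|O|\le n$, it suffices to prove

$$\rho L(O)-L(\emptyset)\le\sum_{s\le T}(\delta_s-\delta)+\varphi^2\sum_{o\in O}\Lambda_o.\tag{8}$$

**Step 3: A charge on $O$.** Let $\mu_0=b-AG_Ob$. This vector vanishes off $O$. It is nonnegative on $O$, because $G_Ob$ is nonnegative and vanishes there, and the off-diagonal entries of $A$ are nonpositive. Also $G\mu_0=(G-G_O)b$ and $G_O\mu_0=0$. Define

$$Q=\mu_0^\top Gb=\mu_0^\top G\mu_0,\qquad X=\mu_0^\top Gd.$$

Then $L(O)-L(\emptyset)=Q+X$ and $0\le X\le b^\top Gd$. By (6), $L(\emptyset)\ge X+d^\top Gd$. Hence

$$\rho L(O)-L(\emptyset)\le\rho Q+(2\rho-1)X-\cos^2\!\varphi\;d^\top Gd.$$

We have $(2\rho-1)X\le0.6\rho X$. In case 1) this follows from $\rho\le\sin^21<5/7$, and in case 2) we have $X=0$. With $\mu=\mu_0\sin\varphi$, we obtain

$$\rho L(O)-L(\emptyset)\le2\sin\varphi\;\mu^\top G(b+0.3d)-\mu^\top G\mu-\cos^2\!\varphi\;d^\top Gd.\tag{9}$$

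**Step 4: Dividing the energy.** Write $G_s=G_{S_s}=G_{s-1}-v_sv_s^\top$. For $1\le s\le T$, put

$$\alpha_s=b^\top v_s,\qquad\beta_s=d^\top v_s,\qquad\tau_s=\sqrt{\delta_s-\delta+\beta_s^2\cos^2\varphi}.$$

For $o\in O$, define the nonnegative numbers

$$R_s^o=\mu(o)(G_sb)(o),\quad D_s^o=\mu(o)(G_sd)(o),\quad Y_s^o=\mu(o)\sqrt{G_s(o,o)},\quad x_s^o=\mu(o)v_s(o),$$

and put $Z_s^o=R_s^o+0.3D_s^o$.

We expand the two quadratic terms of (9) using $G=G_T+\sum_{s\le T}v_sv_s^\top$. By (4), the contribution of step $s$ satisfies

$$(\mu^\top v_s)^2+\beta_s^2\cos^2\varphi\ge\sum_o\psi_{\tau_s}(x_s^o)-(\delta_s-\delta).\tag{10}$$

The remaining contribution satisfies

$$\mu^\top G_T\mu+\cos^2\!\varphi\;d^\top G_Td\ge\sum_o\max\{(Y_T^o)^2,\,2D_T^o\cos\varphi\}.\tag{11}$$

To see this, let $O_1$ consist of the nodes where the second entry of the maximum is larger, and let $\mu_1$ be the restriction of $\mu$ to $O_1$. Entrywise nonnegativity gives
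$$\mu^\top G_T\mu\ge\mu_1^\top G_T\mu_1+\sum_{o\in O\setminus O_1}(Y_T^o)^2.$$
Positive semidefiniteness gives
$$\mu_1^\top G_T\mu_1+\cos^2\!\varphi\;d^\top G_Td\ge2\cos\varphi\;\mu_1^\top G_Td=2\cos\varphi\sum_{o\in O_1}D_T^o.$$
Together these prove (11).

By (9)–(11), inequality (8) follows once we prove, for each $o\in O$,

$$2Z_0\sin\varphi\le\varphi^2\Lambda_o+\sum_{s\le T}\psi_{\tau_s}(x_s)+\max\{Y_T^2,\,2D_T\cos\varphi\}.\tag{12}$$

Here and below we omit the superscript $o$.

**Step 5: A single node.** The rank-one updates give

$$R_s=R_{s-1}-\alpha_sx_s,\qquad D_s=D_{s-1}-\beta_sx_s,\qquad Y_s^2=Y_{s-1}^2-x_s^2.$$

Fix any $\Lambda>\Lambda_o$. Put $\omega_s=\sqrt{\Lambda+\tau_s^2}$ for $s\le T$, and $\omega_{T+1}=\sqrt\Lambda$.

For $s<T$, the greedy choice shows that adding $o$ to $S_s$ increases $L$ by at most $\delta_{s+1}+w(o)$. For $s=T$, the increase is at most $\delta+w(o)$. By (7),

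$$R_s(R_s+D_s)\le\omega_{s+1}^2Y_s^2\qquad(0\le s\le T).\tag{13}$$

If $o\in S_s$, both sides of (13) are zero.

By (7) again, $\delta_s+w(g_s)=\alpha_s(\alpha_s+\beta_s)$. Since $w(g_s)\le w_S$,
$$\omega_s^2\ge\alpha_s^2+\alpha_s\beta_s+\beta_s^2\cos^2\varphi\ge(\alpha_s+0.3\beta_s)^2.$$
The last inequality uses $\cos\varphi\ge\cos1>0.54$ in case 1), and $\beta_s=0$ in case 2). Therefore

$$Z_s\ge Z_{s-1}-\omega_sx_s.\tag{14}$$

Divide $R,D,Z$ by $\Lambda$, and divide $Y,x,\tau,\alpha,\beta,\omega$ by $\sqrt\Lambda$. The updates, (13) and (14) are preserved, and now $\omega_s=\sqrt{1+\tau_s^2}$ and $\omega_{T+1}=1$. We claim that

$$J(Z_0,Y_0)\le\sum_{s\le T}\psi_{\tau_s}(x_s)+\max\{Y_T^2,\,2D_T\cos\varphi\}.\tag{15}$$

Suppose first that $Z_s\le\omega_{s+1}Y_s$ for all $0\le s\le T$. Apply assertion 4) of Lemma 4 at every step, and assertion 2) at the end. This proves (15).

Otherwise, let $j$ be the first index with $Z_j>\omega_{j+1}Y_j$. Assertion 4) applies to the first $j$ steps, so
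$$J(Z_0,Y_0)\le\sum_{s\le j}\psi_{\tau_s}(x_s)+J(Z_j,Y_j).$$
By (13), $Z_j^2>R_j(R_j+D_j)$, that is, $0.09D_j^2>0.4R_jD_j$. Thus $D_j>0$, so the system is guided and $\varphi\le1$. Moreover $R_j<0.225D_j$, which gives
$$Y_j<Z_j<0.525D_j<D_j\cos\varphi.$$
Now use assertion 3), together with $\psi_{\tau_s}(x_s)\ge2\tau_sx_s\ge2\beta_sx_s\cos\varphi$:

$$J(Z_j,Y_j)\le2D_j\cos\varphi=2\cos\varphi\Big(D_T+\sum_{j<s\le T}\beta_sx_s\Big)\le2D_T\cos\varphi+\sum_{j<s\le T}\psi_{\tau_s}(x_s).$$

This proves (15) in the second case too.

Combine (15) with assertion 1) of Lemma 4, undo the scaling, and let $\Lambda\downarrow\Lambda_o$. We obtain (12), and hence the theorem. ∎

## Appendix C: Proof of Theorem 2

**Lemma 5.** *A system (2) can be replaced by one with unit masses and the same candidates, whose loss is $cL+c'$ with $c>0$. If $a\equiv0$, the new system is unguided and $c'=0$. The same holds for unequal source temperatures.*

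*Proof.* Multiply all masses and conductances by a constant $c$ so that every mass exceeds 1. Consider a non-candidate leaf of unit mass and ambient temperature $a(p)$, attached to $p$ by conductance $\kappa$. Its temperature is $(\kappa f(p)+a(p))/(1+\kappa)$. Eliminating it adds $\kappa/(1+\kappa)$ to the mass of $p$, both in the equation and in the loss. It also adds the constant $a(p)/(1+\kappa)$ to the loss. Finitely many such leaves realize any mass above 1. ∎

The Gaussian form of the conductances in [1] can also be arranged if the feature dimension is unrestricted. Multiply $K$, $z$ and $\lambda$ by a small common factor, which leaves $f$ unchanged. The required squared edge lengths, proportional to $-\log K(p,q)$, then have ratios close to 1. A perturbed regular simplex realizes them.

**The network.** Take numbers $1=r_0>r_1>\dots>r_n>0$, to be chosen below, and put $\epsilon_j=1-r_j/r_{j-1}$. Define $C_0<\dots<C_n=k$ by

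$$\frac1{C_j}=\frac1k+\sum_{i>j}\epsilon_i^2.$$

Put
$$p_j=C_j-C_{j-1},\qquad q_j=r_{j-1}C_{j-1}-r_jC_j,\qquad\kappa_j=p_j+q_j.$$
The condition $q_j>0$ is equivalent to $1/C_j>\epsilon_j(1-\epsilon_j)$. Assume it for now.

Let $O$ consist of $k$ nodes of mass $r_n$. Add decoys $g_1,\dots,g_n$, where $g_j$ has mass $\kappa_jq_j/p_j$ and is joined to each node of $O$ by conductance $\kappa_j/k$. All these nodes are candidates, and $a\equiv0$. Telescoping gives $A(o,o)=1$ for $o\in O$, and directly $A(g_j,g_j)=\kappa_j^2/p_j$.

**The greedy run.** Suppose $S_s=\{g_1,\dots,g_s\}$ has been selected. Eliminate the other decoys from the linear system for $G_sm$. The matrix left on $O$ is $I-k^{-2}(k-C_s)\mathbf1\mathbf1^\top$, and the right side is $(r_sC_s/k)\mathbf1$. Hence, on $O$,

$$G_s=I+\Big(\frac1{C_s}-\frac1k\Big)\mathbf1\mathbf1^\top,\qquad G_sm=r_s\mathbf1.$$

By (7), each node of $O$ has gain below $r_s^2$ if $s<n$, and equal to $r_n^2$ if $s=n$.

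For $j>s$, back substitution gives
$$(G_sm)(g_j)=\frac{q_j+p_jr_s}{\kappa_j},\qquad G_s(g_j,g_j)=\frac{p_j}{\kappa_j^2}\Big(1+\frac{p_j}{C_s}\Big).$$
So the gain of $g_j$ is

$$r_s^2\cdot\frac{(q_j/r_s+p_j)^2}{p_j(1+p_j/C_s)}.$$

The fraction strictly increases with $s$. At $s=j-1$, its numerator and denominator both equal $C_j^2\epsilon_j^2$. Thus $g_{s+1}$ is the unique best choice and has gain $r_s^2$.

Greedy therefore returns $S=\{g_1,\dots,g_n\}$. With the constant penalty $r_n^2$ and no budget, it makes the same choices and then stops.

Finally, $L(O)=kr_n+\sum_jq_j=C_0$. Therefore

$$\frac{L(S)}{L(O)}=\Big(\sum_{j=0}^{n-1}r_j^2\Big)\Big(\frac1k+\sum_{j=1}^n\epsilon_j^2\Big).\tag{16}$$

**The parameters.** Fix $0<\theta<\sqrt t$. Put $h=\theta/n$, $\theta_j=\theta-jh$ and $r_j=\cos\theta/\cos\theta_j$. Since $\theta<\pi/2$, Taylor expansion and Riemann sums give, uniformly in $j$ as $k\to\infty$,

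$$\epsilon_j=h\tan\theta_j+O(h^2),\qquad\frac1{C_j}=h\Big(\frac t\theta+\tan\theta_j-\theta_j+o(1)\Big).$$

Because $t/\theta>\theta\ge\theta_j$, we have $1/C_j>\epsilon_j$ for large $k$. So $q_j>0$, as assumed.

Also $h\sum_{j<n}r_j^2\to\cos^2\theta\tan\theta$. The ratio (16) therefore tends to

$$\sin^2\theta+\sin\theta\cos\theta\,\Big(\frac t\theta-\theta\Big).$$

This tends to $\sin^2\sqrt t$ as $\theta\uparrow\sqrt t$. Choose $\theta$ close enough to $\sqrt t$ and apply Lemma 5, multiplying the penalty by the same factor $c$. ∎

## References

[1] R. Liu, G. Zhong, J. Cao, Z. Lin, S. Shan, and Z. Luo, "Learning to diffuse: A new perspective to design PDEs for visual analysis," *IEEE T. PAMI*, 2016.

[2] G. Kim, E. P. Xing, L. Fei-Fei, and T. Kanade, "Distributed cosegmentation via submodular optimization on anisotropic diffusion," in *ICCV*, 2011.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

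[4] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," in *SDM*, 2013.

[5] Y. Ma, R. Garnett, and J. Schneider, "Σ-optimality for active learning on Gaussian random fields," in *NIPS*, 2013.

[6] C. Mavroforakis, M. Mathioudakis, and A. Gionis, "Absorbing random-walk centrality: Theory and algorithms," arXiv:1509.02533, 2015.

[7] I. Itkin, "How much does correctness cost? Budgeted placement of strong correctors in a weak multi-agent swarm," arXiv:2607.09765, 2026.

[8] V. S. Mai and E. H. Abed, "Optimizing leader influence in networks through selection of direct followers," arXiv:1806.07070, 2018.

[9] S. Khanna and B. Lucier, "Influence maximization in undirected networks," in *SODA*, 2014.

[10] G. Schoenebeck, B. Tao, and F.-Y. Yu, "Limitations of greed: Influence maximization in undirected networks re-visited," arXiv:2002.11679, 2020.

[11] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, vol. 42, 2017.

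[12] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *ICML*, 2019.

[13] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *STOC*, 2008.

[14] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani, "Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP," *Journal of the ACM*, vol. 50, 2003.
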